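\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\LP}{\mathcal{L}_{PDL}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{The Limits of Axiomatizing\\ Epistemic Nondeterminism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bjorndahl's epistemic interpretation of propositional dynamic logic treats
programs as functions on a topological space, the deterministic programs
being the continuous ones. When programs are open, the usual axioms for
sequencing remain sound and complete. This paper determines what becomes of
finite axiomatizability when openness is dropped, continuity is imposed, or
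both. We consider total programs, with sequencing as the only operation, and
Hilbert calculi consisting of schematic rules without side conditions or
auxiliary symbols. For programs that are both open and continuous, we show
that there is no finite calculus at all, whatever its rules; the obstruction
is already present in the map $x\mapsto x+1$ on the real line. For arbitrary
programs, and for continuous programs, we give finite calculi, and we prove
that every such calculus needs a rule that fails to preserve validity on some
individual frame. We also show that the logic of arbitrary programs is
canonical, but cannot be axiomatized by canonical formulas and the standard
rules.
\end{abstract}

\section{Introduction}\label{sec:int}

The \emph{epistemic interpretation of nondeterminism}, due to Bjorndahl
\cite{Bj}, is a semantics for propositional dynamic logic (PDL) in which
every program is a function. A topology records which observations can be
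made, and an outcome counts as possible when no observation excludes it. A
program is then \emph{deterministic} when it is continuous. Bjorndahl proves
that serial PDL with sequencing is sound and complete for this semantics,
provided all programs are \emph{open}, which is a form of perfect recall.

How much depends on this choice of hypothesis? One might expect that dropping
openness, or requiring determinism, would change an axiom or two. Each
property is defined by a single scheme in the language with separate
operators for interior and program execution \cite{Bj}, and in that language
the logics of a continuous function and of a homeomorphism are finitely
axiomatized \cite{KM}.

We show that in the language of PDL the situation is quite different. Call a
rule \emph{safe} for a class of frames if it preserves validity on each frame
separately, as modus ponens and necessitation do. For schematic Hilbert
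calculi, as defined in Section \ref{sec:rev}, we obtain the following
classification.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Programs & Finite safe calculus & Any finite calculus\\
\midrule
open & yes \cite{Bj} & yes \cite{Bj}\\
arbitrary & no (Theorem \ref{thm:rec}) & yes (Theorem \ref{thm:seed})\\
deterministic & no (Theorem \ref{thm:det}) & yes (Theorem \ref{thm:det})\\
open and deterministic & no (Theorem \ref{thm:none}) & no (Theorem \ref{thm:none})\\
\bottomrule
\end{tabular}
\end{center}
Thus Bjorndahl's class is the only one of the four with a finite
axiomatization of the ordinary kind. The last row is the strongest lower
bound. It excludes even rules that merely preserve theoremhood, and the two
middle rows show that such rules can make a real difference.

The closest earlier lower bound is Fern\'andez-Duque's theorem that dynamic
topological logic is not finitely axiomatizable \cite{FD}. That theorem
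concerns a language with the infinitary operator ``henceforth'', which is
absent here. For Theorem \ref{thm:rec} we adapt the colouring argument of
Hughes \cite{Hu} and the inverse limit method of Hodkinson and Venema
\cite{HV}, as developed for modal logics in \cite{GH,Ki}. The distinction
between axioms and rules also has precedents: the equations of regular
expressions have no finite basis but follow from finitely many implications
(see \cite{Ko}), while some finite matrices have no finite calculus of any
kind \cite{Pa}.

We proceed as follows. Section \ref{sec:rev} reviews the semantics and says
what we count as a calculus. Section \ref{sec:seq} treats arbitrary programs,
and Section \ref{sec:det} treats deterministic programs, with and without
openness. Section \ref{sec:fut} lists some remaining questions. The longer
proofs are in Appendix \ref{app}.

\section{Review and Motivation}\label{sec:rev}

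Let $\textsc{prop}$ be a countably infinite set of \emph{letters} and $A$ a
nonempty countable set of \emph{atomic programs}. A \emph{program} is a
nonempty word $t\in A^{+}$, with $st$ standing for $s;t$. We write $\eps$ for
the empty word and $A^{*}=A^{+}\cup\{\eps\}$. The formulas of $\LP$ are
$$\phi ::= p \mid \lnot\phi \mid \phi\land\psi \mid \dia{t}\phi
\qquad (p\in\textsc{prop},\ t\in A^{+}),$$
and $[t]$ abbreviates $\lnot\dia{t}\lnot$.

A \defin{frame} is a nonempty topological space $X$ with a total function
$f_{a}:X\to X$ for each $a\in A$; we set $f_{st}=f_{t}\circ f_{s}$. It is
\defin{open} if each $f_{a}$ sends open sets to open sets, and
\defin{deterministic} if each $f_{a}$ is continuous. A \defin{model} adds a
valuation $v:\textsc{prop}\to 2^{X}$, and the modalities are interpreted by
$$\val{\dia{t}\phi}=\cl(f_{t}^{-1}\val{\phi}).$$
A formula is \defin{valid} on a frame if it holds at every point under every
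valuation. In proofs we also use the operators given by
$\val{\Diamond\phi}=\cl\val{\phi}$ and
$\val{\Next_{t}\phi}=f_{t}^{-1}\val{\phi}$, which do not belong to $\LP$.
Note that $[t]\phi$ implies $\Next_{t}\phi$, which implies $\dia{t}\phi$.

A \defin{scheme} is built like a formula of $\LP$, from formula variables and
program variables in place of letters and atomic programs. A \defin{rule}
consists of finitely many premise schemes and a conclusion scheme; an axiom
is a rule with no premises. Its \defin{instances} are obtained by
substituting arbitrary formulas and programs for the variables. A
\defin{calculus} is a set of rules, and it \defin{axiomatizes} a class $\cK$
of frames if its theorems are exactly the formulas valid on $\cK$.

There are two senses in which a rule can be correct. It is
\defin{admissible} for $\cK$ if every instance whose premises are valid on
$\cK$ has a conclusion valid on $\cK$. It is \defin{safe} for $\cK$ if it is
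admissible for $\{F\}$ for each $F\in\cK$. The rules of a calculus that
axiomatizes $\cK$ are necessarily admissible, but they need not be safe.

Following \cite{Bj}, let $\mathsf{SPDL}_{0}$ be the normal modal logic with
the seriality axiom $[t]\phi\to\dia{t}\phi$, presented as a finite calculus
with modus ponens and necessitation. By \cite[Theorem 3]{Bj}, adding
$\dia{st}\phi\leftrightarrow\dia{s}\dia{t}\phi$ axiomatizes the open frames.
As observed there, one direction is valid on all frames:
$$(\mathrm{Seq}^{\to})\qquad \dia{st}\phi\to\dia{s}\dia{t}\phi.$$
It is natural to guess that this half is all one needs when openness is
dropped. We begin by seeing why it is not.

\section{Sequencing without Openness}\label{sec:seq}

\subsection{Recurrence}

If a program is run repeatedly and the states carry finitely many colours,
some colour must recur. Since what actually happens can never be ruled out,
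this recurrence is expressible in $\LP$. For $a\in A$, put
$$\mathrm{Rec}_{n}\;=\;\bigvee_{i=1}^{n+1}\dia{a^{i}}\bigwedge_{c=1}^{n}
\Big(p_{c}\to\bigvee_{\ell=1}^{n}\dia{a^{\ell}}p_{c}\Big).$$
This formula is valid on all frames. If it failed at $x$, each of
$f_{a}(x),\dots,f_{a}^{n+1}(x)$ would satisfy
$p_{c}\land\bigwedge_{\ell}[a^{\ell}]\lnot p_{c}$ for some $c$. Two of them
would share the same $c$, and the later one would satisfy both $p_{c}$ and
$\lnot p_{c}$.

Recall that a formula is \defin{canonical} if it is valid on the canonical
relational frame of the least normal modal logic containing it.\footnote{All
Sahlqvist formulas are canonical. See \cite{BRV} for this and for the basic
facts about canonical models and bounded morphisms used below.}

\begin{theorem}\label{thm:rec}
Let $\mathsf{S}$ be a calculus whose rules are safe for the class of all
frames and have at most $k$ formula variables each. Then
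$\mathrm{Rec}_{2^{k}+7}$ is not derivable in $\mathsf{S}$, even if we add as
axioms the substitution instances of all canonical formulas that are valid on
all frames.
\end{theorem}

The proof, in Appendix \ref{app:col}, constructs a graph that has a proper
colouring with $2^{k}+7$ colours, but on which all these axioms and rules are
correct.

\subsection{Seeding}

Imagine that $t$ runs a random number generator, and that $s$ loads a seed
into the generator and then erases every accessible record of it. Before $s$
is executed, one can find out what $st$ will produce. Afterwards one cannot.
Openness forbids this loss of information, but in its absence any possible
outcome can be arranged beforehand: if $\phi\land\dia{t}\psi$ is satisfiable,
then so is $[s]\phi\land[st]\psi$. Contraposition turns this into a rule:
$$(\mathrm{Seed})\qquad\text{from}\quad [s]\phi\to\dia{st}\psi
\quad\text{deduce}\quad \phi\to[t]\psi.$$
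The rule is not safe. On a two-point indiscrete space with identity
functions, $[a]\dia{a}p\to\dia{aa}p$ is valid and $\dia{a}p\to[a]p$ is not.
Nevertheless it supplies everything that is missing.

\begin{theorem}\label{thm:seed}
$\mathsf{SPDL}_{0}+(\mathrm{Seq}^{\to})+(\mathrm{Seed})$ axiomatizes the
class of all frames. Moreover, the resulting logic is valid on its canonical
relational frame.
\end{theorem}

So this logic is canonical, although by Theorem \ref{thm:rec} any
axiomatization of it with the standard rules needs infinitely many
non-canonical axioms. The proof is in Appendix \ref{app:seed}. It relies on
the fact that the premise of (Seed) lets us speak indirectly about
$\Next_{t}$.

\begin{lemma}\label{lem:next}
Let $\cK$ be the class of all frames or the class of deterministic frames. If
$[s]\phi\to\dia{st}\psi$ is valid on $\cK$, then so is
$\phi\to\Next_{t}\psi$.
\end{lemma}

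\begin{proof}
Let $x\models\phi$ in a model over $\cK$, and let $\ell$ be the length of
$s$. Take the topological sum with a discrete space
$\{z_{0},\dots,z_{\ell-1}\}$, and let every atomic program send $z_{i}$ to
$z_{i+1}$, where $z_{\ell}=x$. The new frame is in $\cK$, and truth at the
old points is unchanged. Since $z_{0}$ is isolated, it satisfies $[s]\phi$.
Hence it satisfies $\dia{st}\psi$, and so
$f_{t}(x)=f_{st}(z_{0})\models\psi$. \qed
\end{proof}

\section{Determinism and Axiomatization}\label{sec:det}

\subsection{Determinism with Openness}

Call a formula \defin{guarded} if it is a Boolean combination of formulas of
the form $\dia{r}\phi$. For guarded $\theta$, let $\theta^{t}$ result from
prefixing $\dia{t}$ to each of these constituents. The set
$\val{\dia{r}\phi}$ is closed, and so is its preimage under a continuous
function. It follows that on deterministic frames $\theta^{t}$ is equivalent
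to $\Next_{t}\theta$. In particular, such frames validate
$$\mathrm{C}_{n}\;=\;\bigwedge_{i=1}^{n}\dia{a}\dia{a}p_{i}\;\to\;
\dia{a}\bigwedge_{i=1}^{n}\dia{a}p_{i},$$
since the antecedent says that $f_{a}(x)$ satisfies every $\dia{a}p_{i}$.

A \defin{translation frame} is a frame on the real line, with its usual
topology, in which $f_{a}(x)=x+1$ for some $a\in A$. We use this $a$ in
$\mathrm{C}_{n}$.

\begin{theorem}\label{thm:none}
Let $\cK$ be any class of open deterministic frames that contains a
translation frame. If every rule of a calculus is admissible for $\cK$ and
contains at most $m\geq1$ occurrences of modal operators, then the calculus
does not derive $\mathrm{C}_{m+1}$. In particular, no finite calculus
axiomatizes $\cK$.
\end{theorem}

The idea is as follows. Suppose a state has $m+1$ possible outcomes, and
every $m$ of them are jointly possible at states arbitrarily close to it.
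Deleting this state can falsify $\mathrm{C}_{m+1}$. But a rule with only $m$
modalities cannot tell the state from a suitable neighbour. When programs are
open and deterministic, the choice of that neighbour can be carried out by a
substitution, so that even an admissible rule remains correct after the
deletion. The details are in Appendix \ref{app:del}.\footnote{On open frames
every formula is equivalent to one that mentions only atomic programs. The
same proof therefore applies to the language without sequencing.}

\subsection{Determinism without Openness}

Lemma \ref{lem:next} is available again once openness is dropped. Let
$\mathsf{DET}$ be $\mathsf{SPDL}_{0}+(\mathrm{Seq}^{\to})$ together with the
contents of Table \ref{tbl:det}.

\begin{table}
\caption{Additional axiom and rules of $\mathsf{DET}$}\label{tbl:det}
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
(Det) & $\dia{s}\dia{t}\dia{r}\phi\to\dia{st}\dia{r}\phi$\\
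(R1) & from $[s]\phi\to\dia{st}\psi$ deduce $\phi\to\dia{t}\psi$\\
(R2) & from $[s]\phi\to\dia{st}\psi$ deduce
       $[s](\phi\lor[t]\chi)\to[st](\psi\lor\chi)$\\
(R3) & from $[s]\phi\to\dia{st}\psi$ deduce
       $\dia{s}(\phi\land[t]\chi)\to\dia{st}(\psi\land\chi)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:det}
$\mathsf{DET}$ axiomatizes the class of deterministic frames. No finite
calculus whose rules are safe for this class does so.
\end{theorem}

\begin{proof}
The first claim is proved in Appendix \ref{app:det}. For the second, let $F$
be the real line with every atomic program acting as $x\mapsto x+1$. Safe
rules are admissible for $\{F\}$, so by Theorem \ref{thm:none} finitely many
of them fail to derive some $\mathrm{C}_{n}$. \qed
\end{proof}

\section{Future Work}\label{sec:fut}

We have seen that openness and determinism produce three different kinds of
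logic: one given by finitely many axioms, two whose finite calculi need
unsafe rules, and one with no finite calculus. Several questions lie outside
the scope of these results. Would a rule with a side condition, such as the
freshness of a letter, suffice for open deterministic programs? What happens
to the classification when programs may crash, or when the test programs of
\cite{Bj} are added? And since every instance of (Seed) concerns only two
programs, is there a cut-free calculus built around it?

\appendix
\section{Proofs and Details}\label{app}

\subsection{Model transformation}\label{app:tra}

We first adapt the network construction of \cite[Appendix A.2]{Bj}. Consider
a relational frame $(W,(R_{t})_{t\in A^{+}})$, with no connection assumed
between $R_{st}$, $R_{s}$ and $R_{t}$. A \defin{network} is a map
$\alpha:A^{*}\to W$ such that $\alpha(u)R_{t}\alpha(ut)$ for all $u\in A^{*}$
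and $t\in A^{+}$. The relational frame is \defin{realizable} if it is serial
and, whenever $xR_{t}y$, some network has $\alpha(\eps)=x$ and $\alpha(t)=y$.

Its \defin{network frame} then has the networks as points, the sets
$U_{x}=\{\alpha:\alpha(\eps)=x\}$ as a basis, and $f_{t}(\alpha)=\alpha_{t}$,
where $\alpha_{t}(u)=\alpha(tu)$. A valuation on $W$ is transferred by
letting $p$ hold at $\alpha$ iff it holds at $\alpha(\eps)$.

\begin{lemma}\label{lem:net}
Over a realizable frame, $\alpha\models\phi$ iff $\alpha(\eps)\models\phi$,
for all $\phi\in\LP$. Hence a formula valid on all frames is valid on every
realizable relational frame.
\end{lemma}

\begin{proof}
By induction on $\phi$. If $\alpha(\eps)=x$, then $U_{x}$ is the least
neighbourhood of $\alpha$. So $\alpha\models\dia{t}\phi$ iff
$\beta(t)\models\phi$ for some $\beta\in U_{x}$, and realizability gives
$\{\beta(t):\beta\in U_{x}\}=R_{t}(x)$. \qed
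\end{proof}

\subsection{Colouring}\label{app:col}

We prove Theorem \ref{thm:rec}. Regard an undirected graph, possibly with
loops, as a relational frame in which every $R_{t}$ is the edge relation.
\begin{itemize}
\item[$(*)$] Suppose that there are no isolated vertices, and that the ends
of each edge have a common neighbour $w$ with a loop. Then the graph is
realizable.
\end{itemize}
Indeed, given an edge $xy$ and a program $t$, put $\alpha(\eps)=x$,
$\alpha(t)=y$, and $\alpha(u)=w$ for all other $u$.

Suppose that $\mathrm{Rec}_{2^{k}+7}$ has a derivation of the kind described
in the theorem. It uses instances of finitely many of the canonical formulas.
Let each of these have at most $h$ subformulas, and put $N=2^{h}$.

Where \cite{HV} uses random graphs, we can use explicit ones. For $i\geq1$,
let $L_{i}$ be the Kneser graph whose vertices are the $i$-element subsets of
$\{1,\dots,2i+N\}$, adjacent when disjoint. Lov\'asz's theorem \cite{Lo} says
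that $L_{i}$ has chromatic number $N+2$. There is a homomorphism
$L_{i+1}\to L_{i}$ \cite{St}: if $S$ contains both $2i+N+1$ and $2i+N+2$,
replace these two by the largest number up to $2i+N$ that is missing from
$S$; otherwise delete the largest element of $S$.

Let $B_{j}=\prod_{i\leq j}L_{i}$ and $B=\prod_{i\geq1}L_{i}$, two tuples
being adjacent when they are adjacent in every coordinate. Since $L_{j}$ maps
homomorphically to $B_{j}$, no $B_{j}$ is $N$-colourable. On the other hand,
$B$ is $2$-colourable. To see this, note that vertices $S,S'$ of $L_{i}$ with
a common neighbour satisfy $|S\setminus S'|\leq N$. A closed walk of length
$2\ell+1$ in $L_{i}$ therefore forces $i\leq\ell N$, so $B$ has no closed
walk of odd length.

Let $H$ consist of three disjoint copies of $B$ and a loopless complete graph
on $2^{k}+1$ vertices, with all edges between different parts. Define $H_{j}$
in the same way from $B_{j}$. The graph $H$ has a proper colouring with
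$2^{k}+7$ colours, and interpreting the $p_{c}$ as the colour classes refutes
$\mathrm{Rec}_{2^{k}+7}$. The next two lemmas show that every line of our
derivation is valid on $H$, which is the desired contradiction.

\begin{lemma}
Each canonical formula $\kappa$ used in the derivation is valid on $H$.
\end{lemma}

\begin{proof}
Take any valuation on $H_{j}$. Each copy of $B_{j}$ contains an edge whose
ends agree on all subformulas of $\kappa$. Add a loop at one end of each of
these three edges. By induction, no subformula of $\kappa$ changes its truth
value anywhere. Every edge avoids one of the three copies, so the new graph
is realizable by $(*)$. By Lemma \ref{lem:net}, $\kappa$ holds everywhere.
Thus $\kappa$ is valid on each $H_{j}$, and so is the least normal logic
$\Lambda$ containing it.

The projections $H\to H_{j}$ are surjective bounded morphisms, since no
$L_{i}$ has isolated vertices. Call the preimages of subsets of the $H_{j}$
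\emph{cylinders}. They form a countable basis of clopen sets for a compact
Hausdorff topology on $H$, in which the set $E(x)$ of neighbours of any $x$
is closed. Choose a valuation whose values are exactly the cylinders. Any
formula is then evaluated through a single $H_{j}$, so its truth set is a
cylinder, and $\Lambda$ holds everywhere.

The map sending $x$ to its theory $\mathit{Th}(x)$ is therefore an
edge-preserving injection into the canonical frame of $\Lambda$. If
$\mathit{Th}(x)R_{t}\Delta$ in that frame, then the closed sets
$E(x)\cap\val{\phi}$, for $\phi\in\Delta$, have the finite intersection
property, so $\Delta=\mathit{Th}(y)$ for some $y\in E(x)$. Hence $H$ is
isomorphic to a generated subframe of the canonical frame, and validates
$\kappa$. \qed
\end{proof}

\begin{lemma}
Every instance of a rule of $\mathsf{S}$ preserves validity on $H$.
\end{lemma}

\begin{proof}
Substitute for the program variables, and treat the formula variables as
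letters $q_{1},\dots,q_{k}$. Let $\rho$ be the conjunction of the premises
and $\gamma$ the conclusion. Suppose that $\sigma$ is a substitution with
$\sigma\rho$ valid on $H$. It suffices to show that under any valuation $v$
on $H$ making $\rho$ true everywhere, $\gamma$ is true everywhere.

Two vertices $w,w'$ of the complete part agree on $q_{1},\dots,q_{k}$.
Exchanging them is an automorphism, so they agree on all formulas in these
letters. Adding a loop at $w$ thus changes the truth value of no such
formula. Now $w$ is adjacent to every vertex, so the graph is realizable by
$(*)$. Let $F$ be its network frame.

On $F$, the operator $[a][a]$ is the universal modality. Indeed, each
$U_{x}$ contains a network with value $w$ at all nonempty words, and $f_{a}$
sends it into $U_{w}$. Also, every network $\beta$ lies in $f_{a}(U_{w})$:
put $\alpha(au)=\beta(u)$, and give $\alpha$ the value $w$ elsewhere.

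We finish with a standard substitution from unification theory (cf.\
\cite{Bu}). Let $c_{i}$ be $\sigma q_{i}$ with every letter replaced by
$\bot$. A formula built from $\bot$ has one and the same truth value at all
points of all serial relational frames and all frames. So
$\rho(c_{1},\dots,c_{k})$, being valid on $H$, is valid on $F$. Put
$$\tau q_{i}=([a][a]\rho\land q_{i})\lor(\lnot[a][a]\rho\land c_{i}).$$
Under any valuation on $F$, either $\rho$ holds everywhere and each
$\tau q_{i}$ is equivalent to $q_{i}$, or each $\tau q_{i}$ is equivalent to
$c_{i}$. Thus $\tau\rho$ is valid on $F$, and by safety so is $\tau\gamma$.
The valuation transferred from $v$ falls under the first case, so it makes
$\gamma$ true everywhere. By Lemma \ref{lem:net}, so does $v$. \qed
\end{proof}

\subsection{Seeding}\label{app:seed}

We prove Theorem \ref{thm:seed}. For soundness, only (Seed) needs attention.
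Suppose that its premise is valid on all frames, but that
$x\models\phi\land\dia{t}\lnot\psi$ in some model. Choose a neighbourhood $V$
of $x$ that misses $f_{r}^{-1}\val{\chi}$ for each subformula $\dia{r}\chi$
of $\phi$ that is false at $x$. Choose $y\in V$ with
$f_{t}(y)\not\models\psi$.

Add a point $x'$ satisfying the same letters as $x$, with
$f_{a}(x')=f_{a}(y)$ for all $a\in A$. Keep the old open sets, and add
$U\cup\{x'\}$ for every open $U$ containing $x$. Truth at the old points is
unchanged, and $x'\models\dia{r}\chi$ iff $x\models\dia{r}\chi$ or
$f_{r}(y)\models\chi$. By the choice of $V$, we get $x'\models\phi$. But
$f_{t}(x')\not\models\psi$, contradicting Lemma \ref{lem:next}.

For the remaining claims, it is enough by Lemma \ref{lem:net} to show that
the canonical relational frame of the calculus is realizable. It is serial.
We use (Seed) in the following form:
\begin{itemize}
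\item[$(\dagger)$] If $\phi\land\dia{t}\psi$ is consistent, then so is
$[s]\phi\land[st]\psi$.
\end{itemize}
Call a finite set $\Gamma\subseteq A^{*}\times\LP$ \defin{coherent} if there
is some $s\in A^{+}$ for which
$$\Phi_{s}=\bigwedge_{(u,\phi)\in\Gamma}[su]\phi$$
is consistent. An infinite set is coherent if all its finite subsets are.

For any $w\in A^{*}$ and any $\psi$, a coherent set remains coherent on
adding one of $(w,\psi)$ and $(w,\lnot\psi)$. It suffices to check this for
finite sets. If $\Phi_{s}$ is consistent, then by seriality so is
$\Phi_{s}\land\dia{sw}\psi'$ for some $\psi'\in\{\psi,\lnot\psi\}$. By
$(\dagger)$, so is $[a]\Phi_{s}\land[asw]\psi'$. By $(\mathrm{Seq}^{\to})$
this implies $\Phi_{as}\land[asw]\psi'$, as required.

Now let $xR_{t}y$ in the canonical frame. By $(\dagger)$, the set
$(\{\eps\}\times x)\cup(\{t\}\times y)$ is coherent. Extend it to a maximal
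coherent set $\Gamma$, and put $\alpha(u)=\{\phi:(u,\phi)\in\Gamma\}$. Each
$\alpha(u)$ is consistent by seriality, and maximal by the preceding
paragraph. In particular $\alpha(\eps)=x$ and $\alpha(t)=y$. If
$\alpha(u)R_{r}\alpha(ur)$ failed, there would be some $\chi\in\alpha(ur)$
with $[r]\lnot\chi\in\alpha(u)$. Then $[su][r]\lnot\chi\land[sur]\chi$ would
be consistent for some $s$, contrary to $(\mathrm{Seq}^{\to})$ and seriality.
So $\alpha$ is a network. \qed

\subsection{Deleting states}\label{app:del}

We prove Theorem \ref{thm:none}. Put $n=m+1$, and write $f$ for $f_{a}$ and
$\Next$ for $\Next_{a}$. Models, validity and equivalence all refer to $\cK$.
Since $f$ is open and continuous, $f^{-1}$ commutes with closure; that is,
$\Next$ commutes with $\Diamond$.

Suppose that $\mathrm{C}_{n}$ has a derivation. Replacing all atomic programs
by $a$, and all letters other than $p_{1},\dots,p_{n}$ by $p_{1}$, gives
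another derivation, so we may assume that no others occur. Let $d\geq1$ bound
the modal depth of its lines, where $\dia{a^{\ell}}$ counts for $\ell$.
Define
$$P_{i}=[a^{3}]p_{i}\land\bigwedge_{1\leq j<i}\lnot[a^{3}]p_{j}
\quad(1\leq i\leq n),\qquad P_{0}=\bigwedge_{i=1}^{n}\lnot P_{i}.$$
Exactly one of $P_{0},\dots,P_{n}$ holds at each point. Put
$Q_{i}=\dia{a}P_{i}$ for $0\leq i\leq n$. The states to be deleted are those
satisfying
$$\delta\;=\;\bigwedge_{i=0}^{n}Q_{i}\;\land\;
\bigwedge_{j=1}^{n}\Diamond\Big(\lnot Q_{j}\land
\bigwedge_{0\leq i\leq n,\ i\neq j}Q_{i}\Big)\;\land\;
\bigwedge_{\ell=2}^{d+1}[a^{\ell}]P_{0}.$$
Let $\phi\mapsto\phi^{*}$ be the translation that commutes with the Boolean
connectives and satisfies
$$p_{i}^{*}=P_{i},\qquad
(\dia{a^{\ell}}\phi)^{*}=\dia{a^{\ell}}(\lnot\delta\land\phi^{*}).$$
We will show that $\delta\lor\phi^{*}$ is valid for every line $\phi$ of the
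derivation, and that $\delta\lor\mathrm{C}_{n}^{*}$ is not valid.

The prefix $[a^{3}]$ is there to let us use $\Diamond$ twice without leaving
$\LP$. Let $\cG_{j}$ be the set of formulas, possibly involving $\Diamond$
and $\Next$, that are equivalent to $\Next^{j}\theta$ for some guarded
$\theta\in\LP$. Each $\cG_{j}$ is closed under the Boolean connectives and
under $\dia{a^{\ell}}$. Since $\Next\theta\equiv\theta^{a}$, we have
$\cG_{j+1}\subseteq\cG_{j}$. Since
$\Diamond\Next^{j+1}\theta\equiv\Next^{j}\dia{a}\theta$, the operator
$\Diamond$ maps $\cG_{j+1}$ into $\cG_{j}$. Now
$[a^{3}]p_{i}\equiv\Next^{2}[a]p_{i}$, so the $P_{i}$ and $Q_{i}$ lie in
$\cG_{2}$. Hence $\delta$ and all the formulas $\phi^{*}$ lie in $\cG_{1}$.

\begin{lemma}\label{lem:near}
Let $\chi_{1},\dots,\chi_{m}$ have the form $\dia{a^{\ell}}\psi$ and depth at
most $d$. Every point $x$ lies in the closure of the set of points that
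satisfy $\lnot\delta$ and agree with $x$ on $\chi_{1}^{*},\dots,\chi_{m}^{*}$.
\end{lemma}

\begin{proof}
We may assume $x\models\delta$. Then $x$ lies in the open set
$U=\val{\bigwedge_{\ell=2}^{d+1}[a^{\ell}]P_{0}}$. For $1\leq\ell\leq d$, the
formula $\Next^{\ell}\delta$ is false throughout $U$, because it implies
$\Next^{\ell}Q_{1}\equiv\dia{a^{\ell+1}}P_{1}$.

We claim that if $\ell\geq1$ and $\psi$ has depth at most $d-\ell$, then on
$U$ the formula $\Next^{\ell}\psi^{*}$ is constant when $\ell\geq2$, and is
equivalent to a disjunction of some of $\Next P_{0},\dots,\Next P_{n}$ when
$\ell=1$. This is clear for letters and is preserved by the Boolean
connectives. If $\psi=\dia{a^{e}}\psi'$, then
$\Next^{\ell}\psi^{*}\equiv\Diamond\Next^{\ell+e}(\lnot\delta\land\psi'^{*})$.
The formula under $\Diamond$ is constant on $U$ by the inductive hypothesis.
As $U$ is open, so is the whole formula. This proves the claim, since
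constants are empty or full disjunctions.

Consequently each $\chi_{h}^{*}$ is equivalent on $U$ to
$\bigvee_{i\in I_{h}}Q_{i}$ for some $I_{h}\subseteq\{0,\dots,n\}$. Choose an
element from each nonempty $I_{h}$. Since $n>m$, some $j\in\{1,\dots,n\}$ is
not chosen. The points of $U$ satisfying
$\lnot Q_{j}\land\bigwedge_{i\neq j}Q_{i}$ satisfy $\lnot\delta$, and like
$x$ they satisfy $\chi_{h}^{*}$ exactly when $I_{h}\neq\emptyset$. By the
middle conjunct of $\delta$, the point $x$ lies in their closure. \qed
\end{proof}

\begin{lemma}\label{lem:line}
For every line $\phi$ of the derivation, $\delta\lor\phi^{*}$ is valid.
\end{lemma}

\begin{proof}
We argue by induction along the derivation. Consider an application of a
rule. Substitute for its program variables, treat its formula variables as
letters, and let $\sigma$ be the substitution that yields the instance used.
Let $\Sigma$ be the set of subformulas of the premises and conclusion
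\emph{before} $\sigma$ is applied. Let $\Sigma_{0}$ consist of those of the
form $\dia{a^{\ell}}\psi$, so that $|\Sigma_{0}|\leq m$.

In any model, the \emph{type} of $x$ is
$\tp(x)=\{\psi\in\Sigma:x\models(\sigma\psi)^{*}\}$. Say that
$T\subseteq\Sigma$ is \emph{available} at $x$ if
\begin{enumerate}
\item[(i)] $T\cap\Sigma_{0}=\tp(x)\cap\Sigma_{0}$, and
\item[(ii)] $x$ lies in the closure of the set of $\lnot\delta$-points of
type $T$.
\end{enumerate}
There are finitely many types, so by Lemma \ref{lem:near} some type is
available at each point. Fix an ordering of the subsets of $\Sigma$. Let
$T(x)=\tp(x)$ if $x\models\lnot\delta$, and otherwise let $T(x)$ be the first
type available at $x$. In both cases $T(x)$ is available at $x$.

For each letter $q\in\Sigma$, the condition $q\in T(x)$ is expressed,
uniformly in all models, by a Boolean combination of formulas $\eta$ and
$\Diamond\eta$ with $\eta\in\cG_{1}$. This combination lies in $\cG_{0}$, so
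it is equivalent to a formula $\tau q$ of $\LP$. We claim that the
substitution $\tau$ satisfies
$$x\models\tau\psi\quad\text{iff}\quad\psi\in T(x)\qquad(\psi\in\Sigma).$$
The Boolean steps hold because $T(x)$ is the type of some point. For
$\dia{a^{\ell}}\psi\in\Sigma_{0}$, put
$Z=\val{\lnot\delta\land(\sigma\psi)^{*}}$. The inductive hypothesis, the
definition of $T(x)$ and (ii) give
$Z\subseteq\val{\tau\psi}\subseteq\cl(Z)$. Therefore
$$\val{\dia{a^{\ell}}\tau\psi}=f^{-\ell}(\cl\val{\tau\psi})
=f^{-\ell}(\cl(Z))=\val{(\sigma\dia{a^{\ell}}\psi)^{*}}.$$
By (i), this is the set of $x$ with $\dia{a^{\ell}}\psi\in T(x)$, which
proves the claim.

If $\rho$ is a premise, then $\delta\lor(\sigma\rho)^{*}$ is valid by the
induction along the derivation. Each $T(x)$ is the type of a
$\lnot\delta$-point and so contains $\rho$. Thus $\tau\rho$ is valid. By
admissibility, $\tau\gamma$ is valid for the conclusion $\gamma$. At every
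$\lnot\delta$-point we then have $\gamma\in T(x)=\tp(x)$, so
$\delta\lor(\sigma\gamma)^{*}$ is valid. \qed
\end{proof}

It remains to refute $\delta\lor\mathrm{C}_{n}^{*}$ on a translation frame.
For each $k\geq1$ let $c_{k}=4^{-k}$, and choose a sequence of nonempty open
intervals converging to $c_{k}$, with pairwise disjoint closures contained in
$(c_{k},2c_{k})$. Assign these intervals cyclically to the indices
$i\in\{1,\dots,n\}$ with $i\not\equiv k\pmod n$. Let $G_{i}$ be the union of
all intervals assigned to $i$. Then $G_{1},\dots,G_{n}$ are disjoint open
subsets of $(0,\frac12)$, and:
\begin{itemize}
\item $0$ lies in every $\cl(G_{i})$;
\item $c_{k}$ lies in $\cl(G_{i})$ iff $i\not\equiv k\pmod n$, and lies in no
$G_{i}$;
\item every other point lies in at most one $\cl(G_{i})$.
\end{itemize}
Put $v(p_{i})=G_{i}+3$. For $i\geq1$ we get $\val{P_{i}}=G_{i}$ and
$\val{Q_{i}}=\cl(G_{i})-1$. So $-1$ is the only point satisfying
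$Q_{1}\land\dots\land Q_{n}$. It also satisfies the rest of $\delta$: the
formula $Q_{0}$ holds at $-1$ and at each $c_{k}-1$, the points $c_{k}-1$
witness the middle conjunct, and $P_{0}$ holds throughout $(\frac12,\infty)$.
Hence $\val{\delta}=\{-1\}$ and $\val{(\dia{a}p_{i})^{*}}=\val{Q_{i}}$.

As $-1$ is a limit of other points of each $\val{Q_{i}}$, the antecedent of
$\mathrm{C}_{n}^{*}$ holds at $-2$. Its consequent holds nowhere, because no
point satisfies $\lnot\delta\land Q_{1}\land\dots\land Q_{n}$. So
$\delta\lor\mathrm{C}_{n}^{*}$ fails at $-2$, contradicting Lemma
\ref{lem:line}. \qed

\subsection{Deterministic frames}\label{app:det}

We show that $\mathsf{DET}$ axiomatizes the deterministic frames. On such
frames both sides of (Det) are equivalent to $\Next_{st}\dia{r}\phi$. If the
premise of (R1)--(R3) is valid, then so is $\phi\to\Next_{t}\psi$, by Lemma
\ref{lem:next}. This gives the conclusion of (R1). It also gives
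$(\phi\lor[t]\chi)\to\Next_{t}(\psi\lor\chi)$ and
$(\phi\land[t]\chi)\to\Next_{t}(\psi\land\chi)$, and applying $[s]$ and
$\dia{s}$ respectively yields the other two conclusions. So $\mathsf{DET}$ is
sound.

\begin{lemma}\label{lem:guard}
For guarded $\theta$, the following are theorems of $\mathsf{DET}$:
\begin{gather}
\theta^{t}\to\dia{t}\theta,\label{e1}\\
\dia{s}(\theta^{t}\land[t]\chi)\to\dia{st}(\theta\land\chi),\label{e2}\\
\dia{st}(\theta\land\chi)\to\dia{s}(\theta^{t}\land\dia{t}\chi).\label{e3}
\end{gather}
\end{lemma}

\begin{proof}
Write $\phi\Rightarrow\psi$ if $[s]\phi\to\dia{st}\psi$ is a theorem. In that
case (R2) with $\chi=\bot$ gives $[s]\phi\to[st]\psi$, and (R3) with
$\chi=\top$ gives $\dia{s}\phi\to\dia{st}\psi$. By seriality, it follows that
$\phi_{1}\Rightarrow\psi_{1}$ and $\phi_{2}\Rightarrow\psi_{2}$ imply both
$\phi_{1}\land\phi_{2}\Rightarrow\psi_{1}\land\psi_{2}$ and
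$\phi_{1}\lor\phi_{2}\Rightarrow\psi_{1}\lor\psi_{2}$.

We have $\theta^{t}\Rightarrow\theta$ for $\theta=\dia{r}\phi$ by (Det) and
seriality, and for $\theta=\lnot\dia{r}\phi$ by $(\mathrm{Seq}^{\to})$ and
seriality. Hence it holds for all guarded $\theta$. Now (R1) gives
(\ref{e1}) and (R3) gives (\ref{e2}). Applying (R2) to $\lnot\theta$ and
$\lnot\chi$ gives the contrapositive of (\ref{e3}). \qed
\end{proof}

Let $(W,(R_{t}))$ be the canonical relational frame of $\mathsf{DET}$. Write
$xD_{t}y$ if $xR_{t}y$ and, for every guarded $\theta$, we have
$\theta^{t}\in x$ iff $\theta\in y$. Either direction of this equivalence
implies the other, by taking negations. We need three facts.
\begin{enumerate}
\item[(a)] For all $x$ and $t$, there is a $y$ with $xD_{t}y$.
\item[(b)] If $xR_{s}y$, there is a $z$ with $yD_{t}z$ and $xR_{st}z$.
\item[(c)] If $xR_{st}z$, there is a $y$ with $xR_{s}y$ and $yD_{t}z$.
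\end{enumerate}
They follow by extending the sets
\begin{gather*}
\{\theta:\theta^{t}\in x\}\cup\{\chi:[t]\chi\in x\},\\
\{\theta:\theta^{t}\in y\}\cup\{\chi:[t]\chi\in y\}\cup\{\psi:[st]\psi\in x\},\\
\{\theta^{t}:\theta\in z\}\cup\{\dia{t}\chi:\chi\in z\}\cup\{\psi:[s]\psi\in x\}
\end{gather*}
to maximal consistent sets, where $\theta$ ranges over guarded formulas.
These sets are consistent: if $\eta$ is a finite conjunction from the first,
second or third of them, then $x$ contains $\dia{t}\eta$ by (\ref{e1}),
$\dia{st}\eta$ by (\ref{e2}), or $\dia{s}\eta$ by (\ref{e3}), respectively.

A \defin{run} is a map $\alpha:A^{*}\to W$ with $\alpha(\eps)D_{t}\alpha(t)$
for all $t\in A^{+}$. By (a), every $x\in W$ starts a run. Each shift
$\alpha_{s}$ of a run is again a run. Indeed, if $\phi\in\alpha(st)$, then
$\alpha(\eps)$ contains $\dia{st}\phi$ and hence $\dia{s}\dia{t}\phi$, so
$\dia{t}\phi\in\alpha(s)$. Thus $\alpha(s)R_{t}\alpha(st)$. Moreover, by
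$(\mathrm{Seq}^{\to})$ and (Det),
\begin{align*}
\dia{r}\phi\in\alpha(st)
&\iff\dia{st}\dia{r}\phi\in\alpha(\eps)\\
&\iff\dia{s}\dia{t}\dia{r}\phi\in\alpha(\eps)
\iff\dia{t}\dia{r}\phi\in\alpha(s).
\end{align*}

A \defin{source} is a map $\xi:A^{+}\to W$ such that $\xi_{a}$ is a run for
every $a\in A$. Let $X$ consist of all runs and sources, with
$f_{a}(\xi)=\xi_{a}$. A source lies below only itself. For a run $\alpha$,
put
\begin{itemize}
\item $\alpha\leq\beta$, for a run $\beta$, if every formula
$\dia{t}\phi\in\beta(\eps)$ belongs to $\alpha(\eps)$;
\item $\alpha\leq\xi$, for a source $\xi$, if $\alpha(\eps)R_{t}\xi(t)$ for
all $t\in A^{+}$.
\end{itemize}
This is a preorder. Whether $\xi$ is a run or a source, $\alpha\leq\xi$
implies $\alpha(\eps)R_{t}\xi(t)$ for all $t$. Give $X$ the topology of
upward closed sets. Each $f_{a}$ is monotone, and so continuous: if
$\alpha\leq\xi$ and $\dia{t}\phi\in\xi(a)$, then
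$\dia{a}\dia{t}\phi\in\alpha(\eps)$, and so $\dia{t}\phi\in\alpha(a)$. Let
$p$ hold exactly at the runs $\alpha$ with $p\in\alpha(\eps)$.

\begin{lemma}[Truth Lemma]
For every run $\alpha$ and every $\phi\in\LP$, we have $\alpha\models\phi$
iff $\phi\in\alpha(\eps)$.
\end{lemma}

\begin{proof}
Only the modal step needs an argument. By the inductive hypothesis,
$\alpha\models\dia{t}\phi$ iff $\phi\in\xi(t)$ for some $\xi\geq\alpha$. This
implies $\dia{t}\phi\in\alpha(\eps)$.

Conversely, let $x=\alpha(\eps)$ contain $\dia{t}\phi$, and choose $z$ with
$xR_{t}z$ and $\phi\in z$. Write $t=au$ with $a\in A$. If $u=\eps$, let
$y=z$. Otherwise use (c) to choose $y$ with $xR_{a}y$ and $yD_{u}z$. Put
$\xi(a)=y$ and $\xi(au)=z$. For every other $w\in A^{+}$, use (b) to choose
$\xi(aw)$ with $yD_{w}\xi(aw)$ and $xR_{aw}\xi(aw)$. On words not beginning
with $a$, let $\xi$ agree with $\alpha$. Then $\xi$ is a source,
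$\alpha\leq\xi$, and $\phi\in\xi(t)$. \qed
\end{proof}

A non-theorem of $\mathsf{DET}$ is missing from some $x\in W$, and so it
fails at any run starting from $x$. This establishes completeness. \qed

\end{document}
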